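# A Sharp Solvability Criterion and a Mann-Type Algorithm for a Generalized System of Mixed Variational-Like Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the system of two set-valued mixed variational-like inclusions introduced by Alansari, Akram and Dilshad in real Hilbert spaces. The data satisfy monotonicity, Lipschitz and selection conditions, and the resolvents are assumed to exist and to depend on the state in a Lipschitz way. We replace the contraction-type condition on the constants by a linear matrix inequality of order 16. If it is feasible, the system has a solution, and a Mann-type iteration with a $2\times2$ relaxation matrix converges strongly to a solution, at a linear rate when its parameters are bounded away from zero. If it is infeasible, then after an arbitrarily small relaxation of the constants there is a single-valued system in $\ell^2$ with no solution. For altering points problems involving proximal mappings, the criterion becomes an explicit scalar inequality which is exactly necessary and sufficient for the solvability of all problems with the given constants. It admits composite mappings with arbitrarily large Lipschitz constants.

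**Keywords** Variational-like inclusion, Resolvent operator, Mann iteration, Linear matrix inequality, Altering points.

**AMS 2010 subject classifications** 49J40, 47J25, 47H10

## 1. Introduction

Variational inequalities go back to Hartman and Stampacchia [8]. In the variational-like inequalities of Parida et al. [18], the difference $y-x$ is replaced by a mapping $\eta(y,x)$. Systems of two coupled inequalities were studied by Verma [26], Chang et al. [4] and Petrot [19], among many others. Sahu [25] treated such systems as altering points problems; see also [12, 28].

The usual method rewrites the system as a fixed point problem for resolvents and then restricts the constants so that a contraction argument applies. Alansari, Akram and Dilshad [1, Theorem 2.2] used it for a general system with set-valued mappings and state-dependent functionals. They assumed a contraction-type inequality and the existence of a solution fixed by a Lipschitz mapping $T$, and studied the strong convergence of a Mann-type [14] scheme. For compositions of monotone operators, Qu, Wu and Chaffey [20] recently gave a spectral radius condition which, for nonpositive extrapolation, is exact for the convergence of their scheme over a class described by gains. Such conditions retain only the lengths of increments. For a single quasi-variational inequality, Nesterov and Scrimali [17] showed that solvability extends beyond the usual contraction range.

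In this paper we determine how far the condition of [1] can be weakened. We introduce a finite-dimensional condition (C) on the constants and prove the following, under assumptions (A1)–(A4) of Section 2.

- Condition (C) implies that a solution exists and that a Mann-type iteration with a matrix relaxation converges strongly to a solution (Theorem 2.1).
- If (C) fails, an arbitrarily small relaxation of the constants allows an unsolvable system (Theorem 2.2). Hence (C) characterizes the constants that guarantee solvability robustly (Theorem 2.3).
- The condition used in [1], with $T$ of Lipschitz constant at least one, implies (C) (Corollary 2.1). The converse fails by an unbounded margin (Example 3.1).

We also show that, for set-valued data, the common fixed point assertion of [1, Theorem 2.2] needs an additional hypothesis (Example 2.1).

Several of our tools come from earlier work. The use of Gram matrices and quadratic multipliers is due to robust control and performance estimation [9, 13, 15, 24]. The matrix in Lemma 1.3 is in the spirit of the elimination lemma [7], and a linear matrix inequality is used in [21] to make an implicit equation monotone. Condition (C) is a graph separation condition, related to scaled relative graphs [3, 5, 23] and to the necessary and sufficient boundedness conditions of [6]. The convergence proof combines Zarantonello's averaging [27] with Nadler's selections [16]; for related set-valued iterations see [2, 22]. The counterexample uses a fixed point free mapping of Kakutani's type [10]. To our knowledge, the resulting characterization and the algorithm that attains it are new for this system.

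Throughout, $i\in\{1,2\}$ and $j=3-i$. Products of Hilbert spaces carry the Hilbert product norm, and real $2\times 2$ matrices act blockwise on pairs. For a vector $p$ of a real Hilbert space and real numbers $k,t$, put
$$S(p;k,t)=\{h:\ \langle h,p\rangle\ge k\|p\|^2,\ \|h\|\le t\|p\|\}.$$
We identify $\mathbb R^4$ with the quaternions $\mathbb H$.

**Definition 1.1.** A list of real numbers $\mathbf K=(k_i,t_i,\delta_i,\tau_i,m_i,\mu_i,c_i,\ell_i,\sigma_i)_{i=1,2}$ is *admissible* if $m_i>0$, $t_i,\tau_i,\mu_i,\ell_i,\sigma_i\ge0$, $k_i\le t_i$, $c_i\le\ell_i$, and there are $h_i^0,e_i^0\in\mathbb H$ with
$$h_i^0\in S(1;k_i,t_i),\qquad e_i^0\in S(1;\delta_i,\tau_i),\qquad \langle h_i^0,e_i^0\rangle\ge m_i. \tag{1}$$
For $\varepsilon>0$, the list $\mathbf K_\varepsilon$ is obtained by replacing $k_i,t_i,\ell_i,\sigma_i$ with $k_i-\varepsilon,\ t_i+\varepsilon,\ \ell_i+\varepsilon,\ \sigma_i+\varepsilon$.

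All lists below are admissible. This is only a consistency requirement: (1) follows from (A1) and (A2) as soon as the set $C_i$ in (A2) has two points.

**Definition 1.2.** For vectors $p,p',q$ of a real Hilbert space, write $q\in\Gamma_i(p,p')$ if that space contains vectors $r,h,e,f,v,d$, called *witnesses*, such that
$$
\begin{gathered}
\|q-r\|\le\mu_i\|p\|,\qquad \|d\|\le\sigma_i\|p\|,\qquad f\in S(p';k_i,t_i),\qquad v\in S(p';c_i,\ell_i),\\
h\in S(r;k_i,t_i),\qquad e\in S(r;\delta_i,\tau_i),\qquad m_i\|r\|^2\le\langle h,e\rangle\le\langle f-v-d,e\rangle .
\end{gathered}\tag{2}
$$
An *obstruction* is a pair $(p_1,p_2)\ne(0,0)$ with $p_i\in\Gamma_i(p_i,p_j)$ for $i=1,2$. Our condition on $\mathbf K$ is:

**(C)** *There is no obstruction in $\mathbb R^4$.*

After the norms are squared, (2) consists of twelve inequalities that are linear in the inner products of the vectors involved. We use four elementary properties.

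- **(P1)** $0\in\Gamma_i(p,p')$ always. Take $r=h=e=d=0$, $f=t_ip'$ and $v=\ell_ip'$.
- **(P2)** $\Gamma_i(p,p')\subseteq\Gamma_i(\tilde p,p')$ if $\|p\|\le\|\tilde p\|$.
- **(P3)** The relation $q\in\Gamma_i(p,p')$ is preserved by orthogonal direct sums, and by multiplying $p,p',q$ by the same real number.
- **(P4)** In (2) we have $\|r\|\le(\tau_i/m_i)\|f-v-d\|$. Hence $q$ and all witnesses are bounded by a constant multiple of $\|p\|+\|p'\|$.

In particular, if $q_i\in\Gamma_i(p_i,p_j)$ for $i=1,2$, then
$$\|(q_1,q_2)\|\le G\|(p_1,p_2)\|,\qquad G=\sum_{i=1}^2\Big(\mu_i+\frac{\tau_i}{m_i}(\sigma_i+t_i+\ell_i)\Big). \tag{3}$$

**Lemma 1.1.** *Suppose that $p_i\in\Gamma_i(p_i,p_j)$ in some real Hilbert space, and that $\tilde p_1,\tilde p_2\in\mathbb R^4$ have the same Gram matrix as $p_1,p_2$. Then $\tilde p_i\in\Gamma_i(\tilde p_i,\tilde p_j)$ in $\mathbb R^4$.*

*Proof.* Take witnesses, and put $z=f-v-d$ and $V=\operatorname{span}\{p_1,p_2,r,z\}$. Projecting $f,v,d$ orthogonally onto $V$ preserves $z$ and (2), so we may assume that they lie in $V$. Since $\dim V\le4$, there is a linear isometry $U:V\to\mathbb R^4$ with $Up_1=\tilde p_1$ and $Up_2=\tilde p_2$.

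The restriction of $U$ to $\operatorname{span}\{r,z\}$ extends to a linear isometry $U':\operatorname{span}\{r,z,h,e\}\to\mathbb R^4$. The conditions on $h$ and $e$ involve only $r,z,h,e$. Thus $Ur,U'h,U'e,Uf,Uv,Ud$ are the required witnesses. □

**Lemma 1.2.** *If $\mathbf K$ satisfies (C), then so does every admissible list sufficiently close to $\mathbf K$.*

*Proof.* Otherwise, take lists converging to $\mathbf K$, with obstructions in $\mathbb R^4$ normalized by $\|p_1\|^2+\|p_2\|^2=1$. By (P4), the witnesses are bounded. A convergent subsequence gives an obstruction for $\mathbf K$. □

Now consider sixteen vectors: $p=(p_1,p_2)$, $q=(q_1,q_2)$, and six candidate witnesses for each relation $q_i\in\Gamma_i(p_i,p_j)$. Write the two copies of (2) as $\psi_\nu\ge0$, $\nu=1,\dots,24$, where each $\psi_\nu$ is linear in the Gram matrix of the sixteen vectors.

**Lemma 1.3.** *Condition (C) holds if and only if there are $W\in\mathbb R^{2\times2}$ and $y_1,\dots,y_{24}\ge0$ such that*
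$$\langle W(p-q),p\rangle-\sum_{\nu=1}^{24}y_\nu\psi_\nu\ \ge\ \|p\|^2 \tag{4}$$
*for any sixteen vectors in any real Hilbert space.*

Inequality (4) says that a symmetric $16\times16$ matrix, affine in $(W,y)$, is positive semidefinite. So (C) can be tested, and $W$ computed, by one semidefinite program whose size does not depend on the space.

*Proof.* An obstruction, with $q=p$ and its witnesses, violates (4). Conversely, assume (C). Let $\mathcal X$ be the compact convex set of positive semidefinite $16\times16$ matrices of trace one. Each of them is the Gram matrix of sixteen vectors. Consider the linear map
$$\Phi:\ X\longmapsto\Big(\big(\langle p_a,\,p_b-q_b\rangle\big)_{a,b=1,2},\ (\psi_\nu)_\nu\Big)\in\mathbb R^{2\times2}\times\mathbb R^{24}.$$
We claim that $\Phi(\mathcal X)$ misses the closed convex cone $\{0\}\times\mathbb R_+^{24}$.

Suppose not. Then $q_i\in\Gamma_i(p_i,p_j)$, and each $w_i=q_i-p_i$ is orthogonal to both $p_1$ and $p_2$. Also $p\neq0$, by (P4) and the trace condition. Since $\|q_i\|\ge\|p_i\|$, (P2) gives $q_i\in\Gamma_i(q_i,p_j)$. By (P1), $0\in\Gamma_i(0,w_j)$. Hence, by (P3),
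$$q_i\oplus0\in\Gamma_i(q_i\oplus0,\ p_j\oplus w_j),\qquad i=1,2.$$
The pairs $(q_1\oplus0,\ p_2\oplus w_2)$ and $(p_1\oplus w_1,\ q_2\oplus0)$ have the same nonzero Gram matrix, namely
$$\begin{pmatrix}\|p_1\|^2+\|w_1\|^2&\langle p_1,p_2\rangle\\ \langle p_1,p_2\rangle&\|p_2\|^2+\|w_2\|^2\end{pmatrix}.$$
By Lemma 1.1, a pair in $\mathbb R^4$ with this Gram matrix is an obstruction. This contradiction proves the claim.

By strict separation, some linear functional is nonpositive on the cone and at least $1$ on $\Phi(\mathcal X)$. Its composition with $\Phi$ has the form of the left side of (4), with $y_\nu\ge0$. By homogeneity, that expression dominates the trace of the Gram matrix, which is at least $\|p\|^2$. □

## 2. Formulation of the Problem and Existence Results

Let $\mathcal H\neq\{0\}$ be a real Hilbert space. Let $H_i,g_i:\mathcal H\to\mathcal H$, $\ N_i,\eta_i:\mathcal H\times\mathcal H\to\mathcal H$, $\ P_i:\mathcal H\to2^{\mathcal H}$, $\ \phi_i:\mathcal H\times\mathcal H\to\mathbb R\cup\{+\infty\}$ and $\rho_i>0$. We seek $x=(x_1,x_2)$ and $u=(u_1,u_2)$ such that, for $i=1,2$, we have $u_i\in P_i(x_i)$, $\ \phi_i(g_ix_i,x_i)<\infty$, and
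$$\langle N_i(u_j,u_i)+H_ix_i-H_ix_j,\ \eta_i(y,g_ix_i)\rangle\ge\rho_i\big[\phi_i(g_ix_i,x_i)-\phi_i(y,x_i)\big],\quad\forall y\in\mathcal H. \tag{5}$$

With $H_i=M_i(A_i\cdot,B_i\cdot)$, $P_1=P$ and $P_2=Q$, this is problem (3) of [1]. If $H_i,g_i,P_i$ are identities, $\eta_i(y,x)=y-x$, and $\phi_i$ is convex and independent of its second argument, we obtain systems of the type considered in [19]. Indicator functions then give systems of the type considered in [4, 26].

**Definition 2.1.** System (5) is *of type $\mathbf K$* if the following hold for $i=1,2$.

**(A1)** $H_ix'-H_ix\in S(x'-x;k_i,t_i)$ for all $x,x'\in\mathcal H$.

**(A2)** $\eta_i(x,x')=-\eta_i(x',x)$ for all $x,x'$. For $x,x'$ in $C_i=\{x:\phi_i(g_ix,w)<\infty\text{ for some }w\}$, the vector $e=\eta_i(g_ix',g_ix)$ satisfies
$$e\in S(x'-x;\delta_i,\tau_i),\qquad\langle H_ix'-H_ix,e\rangle\ge m_i\|x'-x\|^2 .$$

**(A3)** For all $w,\zeta\in\mathcal H$ there is a point $x=R_i^w(\zeta)$ with $\phi_i(g_ix,w)<\infty$ and
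$$\langle H_ix-\zeta,\eta_i(y,g_ix)\rangle\ge\rho_i[\phi_i(g_ix,w)-\phi_i(y,w)],\quad\forall y\in\mathcal H. \tag{6}$$
Moreover, $\|R_i^{w'}(\zeta)-R_i^w(\zeta)\|\le\mu_i\|w'-w\|$ for all $w,w',\zeta$.

**(A4)** $N_i$ is continuous, and $P_i$ has nonempty values and a closed graph. There is $\Lambda\geq0$ such that, for all $x,x'\in\mathcal H$ and $u\in P_i(x)$, some $u'\in P_i(x')$ satisfies $\|u'-u\|\le\Lambda\|x'-x\|$ and, for all $w\in\mathcal H$,
$$N_j(u',w)-N_j(u,w)\in S(x'-x;c_j,\ell_j),\qquad\|N_i(w,u')-N_i(w,u)\|\le\sigma_i\|x'-x\|.$$
We call such a point $u'$ a *successor* of $u$ at $x'$.

The values of $P_i$ need not be convex or bounded. The choice $\delta_i=-\tau_i$ makes the lower bound on $\langle e,x'-x\rangle$ void. In [1], the existence of the resolvent is taken from [11].

Let $x,x'$ solve (6) for the same $w$ and for $\zeta,\zeta'$, respectively. Test the two inequalities with $g_ix'$ and $g_ix$, and add them. With $e=\eta_i(g_ix',g_ix)$, we get
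$$m_i\|x'-x\|^2\le\langle H_ix'-H_ix,e\rangle\le\langle\zeta'-\zeta,e\rangle. \tag{7}$$
Thus the solution of (6) is unique, and $R_i^w$ is $(\tau_i/m_i)$-Lipschitz. Define the continuous mapping $F=(F_1,F_2)$ by
$$F_i(x,u)=R_i^{x_i}\big(H_ix_j-N_i(u_j,u_i)\big).$$

**Lemma 2.1.** *Let (5) be of type $\mathbf K$, and let $u_i\in P_i(x_i)$ for $i=1,2$.*

*(i) The pair $(x,u)$ solves (5) if and only if $x=F(x,u)$.*

*(ii) Let $u_i'$ be a successor of $u_i$ at $x_i'$. Put $p=x'-x$ and $q=F(x',u')-F(x,u)$. Then $q_i\in\Gamma_i(p_i,p_j)$ for $i=1,2$.*

*Proof.* Part (i) follows by comparing (5) with (6). For (ii), put $\zeta=H_ix_j-N_i(u_j,u_i)$, and define $\zeta'$ in the same way from $(x',u')$. Let $\xi=R_i^{x_i}(\zeta)$ and $\xi'=R_i^{x_i}(\zeta')$, and set
$$
\begin{gathered}
r=\xi'-\xi,\qquad h=H_i\xi'-H_i\xi,\qquad e=\eta_i(g_i\xi',g_i\xi),\qquad f=H_ix_j'-H_ix_j,\\
v=N_i(u_j',u_i)-N_i(u_j,u_i),\qquad d=N_i(u_j',u_i')-N_i(u_j',u_i).
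\end{gathered}
$$
Then $\zeta'-\zeta=f-v-d$ and $q_i-r=R_i^{x_i'}(\zeta')-R_i^{x_i}(\zeta')$. Now (2) follows from (A1)–(A4) and (7). □

When (C) holds, Lemmas 1.3 and 2.1 lead to the following scheme. It evaluates each resolvent once per step.

**Algorithm 2.1.** *Take $W$ from Lemma 1.3 and put $\lambda=\|W\|^{-2}(1+G)^{-2}$, with $G$ as in (3). Choose $x^0\in\mathcal H^2$, $u_i^0\in P_i(x_i^0)$ and $\{\alpha_n\}\subset[0,1]$. For $n\ge0$, compute*
$$x^{n+1}=x^n+\alpha_n\lambda W\big(F(x^n,u^n)-x^n\big),$$
*and let $u_i^{n+1}$ be any successor of $u_i^n$ at $x_i^{n+1}$.*

**Theorem 2.1.** *Let (5) be of type $\mathbf K$, where $\mathbf K$ satisfies (C). Then (5) has a solution. If $\sum_n\alpha_n=\infty$, every sequence $(x^n,u^n)$ generated by Algorithm 2.1 converges strongly to a solution $(x^*,u^*)$. With $z^n=W(x^n-F(x^n,u^n))$,*
$$\|x^n-x^*\|\le2\|z^n\|\le2\|z^0\|\exp\Big(-\frac\lambda2\sum_{\nu<n}\alpha_\nu\Big),\qquad\|u^n-u^*\|\le2\Lambda\|z^n\|. \tag{8}$$
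*In particular, the convergence is linear if $\inf_n\alpha_n>0$. If some solution $(\bar x,\bar u)$ satisfies $P_i(\bar x_i)=\{\bar u_i\}$ for $i=1,2$, then it is the only solution.*

*Proof.* By (3) and (4), whenever $q_i\in\Gamma_i(p_i,p_j)$ for $i=1,2$, we have
$$\langle W(p-q),p\rangle\ge\|p\|^2,\qquad\|W(p-q)\|^2\le\lambda^{-1}\|p\|^2. \tag{9}$$
By (P1) we may take $q=0$. This shows that $\|Wp\|\ge\|p\|$ for all $p$, and so $0<\lambda\le1$.

Put $p=x^{n+1}-x^n=-\alpha_n\lambda z^n$ and $q=F(x^{n+1},u^{n+1})-F(x^n,u^n)$. Then $z^{n+1}-z^n=W(p-q)$. Lemma 2.1 and (9) give
$$\langle z^n,z^{n+1}-z^n\rangle\le-\alpha_n\lambda\|z^n\|^2,\qquad\|z^{n+1}-z^n\|^2\le\alpha_n^2\lambda\|z^n\|^2 .$$
If $\alpha_n=0$, both inequalities hold because $z^{n+1}=z^n$. Therefore $\|z^{n+1}\|^2\le(1-\alpha_n\lambda)\|z^n\|^2$, and hence
$$\|z^{n+1}\|\le\Big(1-\frac{\alpha_n\lambda}2\Big)\|z^n\|,\qquad\|x^{n+1}-x^n\|=\alpha_n\lambda\|z^n\|\le2\big(\|z^n\|-\|z^{n+1}\|\big).$$
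Also $\|u^{n+1}-u^n\|\le\Lambda\|x^{n+1}-x^n\|$. Summing these inequalities shows that both sequences converge and that (8) holds.

The graphs of the $P_i$ are closed, so $u_i^*\in P_i(x_i^*)$. Since $\|x^n-F(x^n,u^n)\|\le\|z^n\|\to0$ and $F$ is continuous, $x^*=F(x^*,u^*)$. By Lemma 2.1, the limit is a solution. The choice $\alpha_n\equiv1$ proves existence.

Finally, let $(\bar x,\bar u)$ be as in the statement and let $(x,u)$ be any solution. The only possible successor of $u_i$ at $\bar x_i$ is $\bar u_i$. So (9) applies with $q=p=\bar x-x$ and gives $p=0$. Then $u=\bar u$ as well. □

We next show that (C) cannot be weakened.

**Theorem 2.2.** *Suppose that $\mathbf K$ is admissible and fails (C), and let $\varepsilon>0$. Then there is a system of type $\mathbf K_\varepsilon$ in the real space $\ell^2$ that has no solution. It can be chosen with $P_i=g_i=I$, with $\eta_i(x,x')$ linear in $x-x'$, and with every $\phi_i(\cdot,w)$ proper, convex and lower semicontinuous.*

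*Proof.* We work in $\mathcal H=\ell^2(\mathbb H)$, which is isometric to $\ell^2$ as a real Hilbert space. We take $P_i=g_i=I$ and $\rho_i=1$. Quaternions act on $\mathcal H$ by left multiplication, and
$$\langle ax,bx\rangle=\langle a,b\rangle\|x\|^2\qquad(a,b\in\mathbb H,\ x\in\mathcal H). \tag{10}$$
In particular, $a\in S(1;k,t)$ implies $ax\in S(x;k,t)$.

Suppose first that some $\mu_i\ge1$, say $\mu_1\ge1$. Using (1), put $H_ix=h_i^0x$, $\ \eta_i(x,x')=e_i^0(x-x')$ and $N_i(u,w)=\ell_iu$. Fix $b\ne0$. Let $\phi_1(\cdot,w)$ and $\phi_2(\cdot,w)$ be the indicator functions of $\{w+b\}$ and $\{0\}$. This system is of type $\mathbf K$, and a solution would satisfy $x_1=x_1+b$. From now on, we assume $\mu_1,\mu_2<1$.

*Step 1: choice of an obstruction.* Take an obstruction in $\mathbb H$ with $|p_i|\le1/3$ and witnesses $r_i,h_i,e_i,f_i,v_i,d_i$. If $p_i\ne0$, then
$$\theta_i:=\frac{\langle r_i,p_i\rangle}{|p_i|^2}\ge1-\mu_i>0,\qquad\omega_i:=\langle f_i-v_i-d_i,e_i\rangle\ge\langle h_i,e_i\rangle\geq m_i|r_i|^2>0,$$
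and we put $\vartheta_i=\langle f_i-v_i,e_i\rangle/\omega_i$. We may assume that
$$p_1\neq0,\quad\text{and either }p_2=0\text{ or }\vartheta_2>0. \tag{11}$$
Indeed, suppose that both vectors are nonzero and $\vartheta_2\le0$. Then $\langle h_2,e_2\rangle\le\langle-d_2,e_2\rangle$, so $p_2\in\Gamma_2(p_2,0)$. By (P1), $(0,p_2)$ is an obstruction. Any obstruction of this form satisfies (11) after the indices are interchanged.

If $p_2=0$, then (2) forces $f_1=v_1=0$, so that $\vartheta_1=0$, and also $r_2=h_2=e_2=d_2=0$.

Define quaternions as follows.

- If $p_i\ne0$, put $\hat h_i=h_ir_i^{-1}$ and $\hat e_i=e_ir_i^{-1}$. Otherwise put $\hat h_i=h_i^0$ and $\hat e_i=e_i^0$.
- If $p_j\ne0$, put $\hat f_i=f_ip_j^{-1}$ and $\hat v_i=v_ip_j^{-1}$. Otherwise put $\hat f_i=\hat h_i$ and $\hat v_i=\ell_i$.

In all cases, $\hat h_i,\hat e_i$ satisfy (1), $\hat f_i\in S(1;k_i,t_i)$ and $\hat v_i\in S(1;c_i,\ell_i)$. Also $\hat f_ip_j=f_i$ and $\hat v_ip_j=v_i$.

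*Step 2: the mappings $H_i$ and $\eta_i$.* Choose $D>1$ with $2t_i/\log D\le\varepsilon$ for $i=1,2$, and choose $o_1,o_2\in\mathcal H$ with $\|o_1-o_2\|=D+1$. Let $\chi(s)=1$ on $[0,1]$, $\ \chi(s)=1-\log s/\log D$ on $[1,D]$, and $\chi(s)=0$ for $s\ge D$. Define
$$H_ix=\hat h_ix+\chi(\|x-o_j\|)(\hat f_i-\hat h_i)(x-o_j),\qquad\eta_i(x,x')=\hat e_i(x-x').$$
Along a segment with direction $y$, the mapping $H_i$ is continuous and piecewise smooth. Its derivative is $((1-\chi)\hat h_i+\chi\hat f_i)y$ plus a vector of norm at most $2t_i\|y\|/\log D\le\varepsilon\|y\|$. The set $S(1;k_i,t_i)$ is convex, so integration gives (A1) with constants $k_i-\varepsilon$ and $t_i+\varepsilon$. Moreover,
$$H_ix=\hat h_ix\ \text{ if }\|x-o_i\|\le1,\qquad H_ix=\hat h_io_j+\hat f_i(x-o_j)\ \text{ if }\|x-o_j\|\le1. \tag{12}$$

*Step 3: the functionals.* Let $\mathbb B$ be the closed unit ball of $\ell^2(\mathbb R)$ and $\Pi$ the projection onto $\mathbb B$. For $a\in\mathbb H$, $s\in\ell^2(\mathbb R)$ and $x\in\mathcal H$, write $as=(as_\nu)_\nu\in\mathcal H$ and $\pi_ax=(\langle x_\nu,a\rangle)_\nu\in\ell^2(\mathbb R)$. Then $\langle x,as\rangle=\langle\pi_ax,s\rangle$.

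If $p_i\ne0$, put
$$\kappa_i(w)=\Pi\big(|p_i|^{-2}\pi_{p_i}(w-o_i)\big),\qquad b_i(w)=o_i+(p_i-r_i)\kappa_i(w).$$
The mapping $\kappa_i$ is $|p_i|^{-1}$-Lipschitz, so $b_i$ is $\mu_i$-Lipschitz. Define
$$\phi_i\big(b_i(w)+r_is,\,w\big)=\tfrac12\big(\omega_i-\langle h_i,e_i\rangle\big)\|s\|^2-\langle\hat h_ib_i(w),e_is\rangle\qquad(s\in\mathbb B),$$
and put $\phi_i=+\infty$ elsewhere. If $p_2=0$, put $\kappa_2=0$ and let $\phi_2(\cdot,w)$ be the indicator function of $\{o_2\}$. In that case $R_2^w\equiv o_2$.

The functionals are proper, convex and lower semicontinuous. Since $|p_i-r_i|+|r_i|\le3|p_i|\le1$, the set $C_i$ lies in the closed unit ball about $o_i$. Hence (A2) follows from (10) and (12).

Let $p_i\neq0$. For $x=b_i(w)+r_is$ and $y=b_i(w)+r_is'$, inequality (6) reads
$$\big\langle\langle h_i,e_i\rangle s-\pi_{e_i}\zeta,\ s'-s\big\rangle+\tfrac12\big(\omega_i-\langle h_i,e_i\rangle\big)\big(\|s'\|^2-\|s\|^2\big)\ge0 .$$
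The left side is at least $\langle\omega_is-\pi_{e_i}\zeta,s'-s\rangle$. So the inequality holds for all $s'\in\mathbb B$ when $s=\Pi(\omega_i^{-1}\pi_{e_i}\zeta)$. Therefore
$$R_i^w(\zeta)=b_i(w)+r_i\,\Pi(\omega_i^{-1}\pi_{e_i}\zeta), \tag{13}$$
and (A3) holds.

*Step 4: the mappings $N_i$.* The mapping $\Psi s=(1-\|s\|,s_1,s_2,\dots)$ is Lipschitz and sends $\mathbb B$ into itself. It has no fixed point: all coordinates of a fixed point would equal $1-\|s\|$, which forces both $s=0$ and $\|s\|=1$. Put $E_2=0$ and
$$E_1(w)=\gamma\,\omega_1|e_1|^{-2}e_1\big(\Psi\kappa_1(w)-\kappa_1(w)\big),$$
where $\gamma>0$ is so small that $E_1$ is $\varepsilon$-Lipschitz. Define
$$N_i(u,w)=\hat h_io_j+\hat v_i(u-o_j)+d_i\kappa_i(w)-E_i(w).$$
Then (A4) holds with constants $c_i,\ell_i,\sigma_i+\varepsilon$. Thus the system is of type $\mathbf K_\varepsilon$.

*Step 5: there is no solution.* The variational characterization of $\Pi$, tested at $s'$, gives
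$$s,s'\in\mathbb B,\quad\theta>0,\quad s=\Pi\big(s+\theta(s'-s)\big)\quad\Longrightarrow\quad s'=s. \tag{14}$$
Suppose that $x$ is a solution. Put $s_i=\kappa_i(x_i)$ and $\zeta_i=H_ix_j-N_i(x_j,x_i)$. If $p_i\ne0$, then (13) gives
$$x_i=o_i+(p_i-r_i)s_i+r_is_i',\qquad s_i'=\Pi(\omega_i^{-1}\pi_{e_i}\zeta_i).$$
Applying $\kappa_i$ yields $s_i=\Pi(s_i+\theta_i(s_i'-s_i))$. By (14), $s_i'=s_i$, so $x_i=o_i+p_is_i$. The last identity also holds for $i=2$ when $p_2=0$.

By (12), it follows that $\zeta_i=(f_i-v_i)s_j-d_is_i+E_i(x_i)$. Since $-\langle d_i,e_i\rangle=(1-\vartheta_i)\omega_i$, the identities $s_i=s_i'$ become
$$s_1=\Pi\big(s_1+\vartheta_1(s_2-s_1)+\gamma(\Psi s_1-s_1)\big),\qquad s_2=\Pi\big(s_2+\vartheta_2(s_1-s_2)\big),$$
where the second is present only if $p_2\ne0$. If $p_2\ne0$, then (11) and (14) give $s_2=s_1$. If $p_2=0$, then $\vartheta_1=0$. In both cases $s_1=\Pi(s_1+\gamma(\Psi s_1-s_1))$. By (14), $\Psi s_1=s_1$, a contradiction. □

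**Theorem 2.3.** *For an admissible list $\mathbf K$, the following are equivalent.*

*(a) Condition (C) holds.*

*(b) The linear matrix inequality (4) is feasible.*

*(c) For some $\varepsilon>0$, every system of type $\mathbf K_\varepsilon$ in every real Hilbert space has a solution.*

*(d) For some $\varepsilon>0$, every system of type $\mathbf K_\varepsilon$ in $\ell^2$ with $P_i=g_i=I$ has a solution.*

*When they hold, Algorithm 2.1, constructed for $\mathbf K_\varepsilon$ with $\varepsilon$ small, converges for every system of type $\mathbf K_\varepsilon$ as described in Theorem 2.1.*

*Proof.* Lemma 1.3 shows that (a) and (b) are equivalent. Lemma 1.2 and Theorem 2.1 show that (a) implies (c), and they give the last assertion. Clearly (c) implies (d). By Theorem 2.2, (d) implies (a). □

We now compare these results with [1, Theorem 2.2]. We read its hypotheses in the way its proof uses them.

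- The $\eta$-monotonicity has the order of arguments in (A2), as [1, Lemma 1.2] requires.
- The strong monotonicity of $P$ and $Q$ holds for all selections, as in [1, (16) and (21)].
- In condition (iii), $\Omega_3>0$, and the inequality remains strict in the limit $\beta_n\to1$.

We take $g_i=I$, the case in which [1, Lemma 1.2] applies directly. For other $g_i$, (A2) is the corresponding assumption. The constants $k_i,t_i,\tau_i,\mu_i,c_i$ have the same meaning here as in [1]. In the notation of that paper, put
$$m_i=\alpha_i-\beta_i,\qquad\delta_i=-\tau_i,\qquad\ell_i=\gamma_i\xi_i,\qquad\sigma_i=\gamma_i'\xi_j, \tag{15}$$
where $\alpha_i,\beta_i$ are its monotonicity constants.

**Corollary 2.1.** *Retain the hypotheses of [1, Theorem 2.2] on $M_i,N_i,\eta_i,\phi_i,P,Q$ and the resolvents, read as above, with $g_i=I$. Omit $T$ and the assumption that a solution exists, and replace condition (iii) by (C) for the list (15). Then the conclusions of Theorem 2.1 hold, with Algorithm 2.1 constructed for $\mathbf K_\varepsilon$ and $\varepsilon$ small. Moreover, condition (iii) with a Lipschitz constant $L_T\ge1$ of $T$ implies (C).*

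*Proof.* Conditions (A1)–(A3) are among the retained hypotheses or follow directly from them. The mapping $P_i$ is Hausdorff $\xi_j$-Lipschitz with closed values, so its graph is closed. For every $\varepsilon'>0$ and $u\in P_i(x)$, there is $u'\in P_i(x')$ with $\|u'-u\|\le(\xi_j+\varepsilon')\|x'-x\|$. Hence the system is of type $\mathbf K_\varepsilon$ for every $\varepsilon>0$, and Theorem 2.3 applies.

For the last assertion, put
$$a_i=\mu_i+\frac{\tau_i\sigma_i}{m_i},\qquad b_i=\frac{\tau_i}{m_i}\Big(\sqrt{1-2k_i+t_i^2}+\sqrt{1-2c_i+\ell_i^2}\Big).$$
In the limit, (iii) states that $L_Ta_2<1$ and $L_T^2b_1b_2<(1-L_Ta_1)(1-L_Ta_2)$. Since $L_T\ge1$, we obtain
$$a_1,a_2<1,\qquad b_1b_2<(1-a_1)(1-a_2). \tag{16}$$
Suppose that $(p_1,p_2)$ is an obstruction. By (P4) and $\|f-v\|\le\|f-p_j\|+\|v-p_j\|$, we have $(1-a_i)\|p_i\|\le b_i\|p_j\|$ for $i=1,2$. Together with (16), this forces $p_1=p_2=0$, a contradiction. □

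**Remark 2.1.** Suppose, as in [1], that some solution is fixed by $T$. If $P$ and $Q$ are single-valued at that solution, it is the only solution by Theorem 2.1. Algorithm 2.1 then converges to it, with no condition on $T$. The case $L_T<1$ is degenerate, because $x$ and $y$ must both equal the unique fixed point of $T$, which Picard iteration of $T$ computes. For general set-valued data, the conclusion of [1, Theorem 2.2] is false, as the next example shows.

**Example 2.1.** Let $\mathcal H=\ell^2$, let $V$ be the right shift, and let $\mathbf e$ be the first unit vector. Take $H_i=g_i=I$, $\ \eta_i(y,x)=y-x$, $\ \phi_i=0$, $\ T=\frac12I$, and
$$P_i(x)=\{Vx,\ Vx+\mathbf e\},\qquad N_i(u,w)=V^*u-\tfrac12\langle w,\mathbf e\rangle\mathbf e .$$
Here $k_i=t_i=c_i=\ell_i=\tau_i=m_i=1$, $\ \sigma_i=\frac12$, and $\mu_i$ can be taken arbitrarily small. Condition (iii) holds with $L_T=1$, and $0$ is a common solution.

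For $x_i=\mathbf e/4$ and $u_i=Vx_i+\mathbf e$, we have $F_i(x,u)=\mathbf e/2$, so $TF_i(x,u)=x_i$. The constant sequence at this point therefore satisfies [1, Algorithm 2.1]. Its limit is neither a solution nor a fixed point of $T$.

## 3. Explicit Criterion for the Altering Points Problem

In this section $H_i=g_i=I$ and $\eta_i(y,x)=y-x$. The functional $\phi_i$ is proper, convex, lower semicontinuous and independent of its second argument. With $J_i=(I+\rho_i\partial\phi_i)^{-1}$, system (5) becomes
$$x_i=J_i\big(x_j-N_i(u_j,u_i)\big),\qquad u_i\in P_i(x_i),\qquad i=1,2. \tag{17}$$
Conditions (A1)–(A3) hold with $k_i=t_i=\delta_i=\tau_i=m_i=1$ and $\mu_i=0$.

Suppose that $P_i=I$ and that $N_i$ depends only on its first argument. Then (17) asks for altering points [25] of $S_1=J_2(I-N_2)$ and $S_2=J_1(I-N_1)$, that is, for points with $S_1x_1=x_2$ and $S_2x_2=x_1$. Section 3 of [1] treats altering points of contractions. Our criterion does not require even $S_2S_1$ to be nonexpansive.

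Define
$$Z_i=\{z\in\mathbb C:\ |1-z|\le\ell_i,\ \operatorname{Re}z\le1-c_i\},\qquad\Theta=\max_{z_1\in Z_1,\,z_2\in Z_2}\frac{|z_1z_2|+\operatorname{Re}(z_1z_2)}2 .$$

**Theorem 3.1.** *Let $\ell_i,\sigma_i\ge0$ and $c_i\le\ell_i$. Every system (17) satisfying (A4) with these constants, in every real Hilbert space, has a solution if and only if*
$$\sigma_1<1,\qquad\sigma_2<1,\qquad\Theta<(1-\sigma_1)(1-\sigma_2). \tag{18}$$
*Under (18), condition (C) and all the conclusions of Theorem 2.1 hold. If (18) fails, there is an unsolvable system (17) in $\mathbb R^2$ with $P_i=I$ and affine $N_i$.*

*Proof.* Since $S(p;1,1)=\{p\}$, the relation $p_i\in\Gamma_i(p_i,p_j)$ holds exactly when
$$(1-\sigma_i)\|p_i\|^2\le\langle p_j-v_i,p_i\rangle\quad\text{for some }v_i\in S(p_j;c_i,\ell_i). \tag{19}$$
We identify $\mathbb R^2$ with $\mathbb C$, and take $P_i=I$ and $\rho_i=1$ in the counterexamples.

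Suppose that some $\sigma_i\ge1$, say $\sigma_1\ge1$. Take $\phi_1=0$, let $\phi_2$ be the indicator function of $\{0\}$, and put $N_1(u,w)=\ell_1u-w-1$ and $N_2(u,w)=\ell_2u$. Then (17) gives $x_2=0$ and $x_1=x_1+1$, so there is no solution.

Now let $\sigma_1,\sigma_2<1$. By (19), both components of an obstruction are nonzero. Projecting $v_1,v_2$ onto a plane containing $p_1,p_2$, we may work in $\mathbb C$. Write $p_j-v_i=z_ip_j$ with $z_i\in Z_i$, and $p_2/p_1=\varrho e^{\mathrm i\psi}$. Then (19) becomes
$$1-\sigma_1\le\varrho\operatorname{Re}(z_1e^{\mathrm i\psi}),\qquad1-\sigma_2\le\varrho^{-1}\operatorname{Re}(z_2e^{-\mathrm i\psi}).$$
These inequalities hold for some $\varrho>0$ exactly when both real parts are positive and their product is at least $(1-\sigma_1)(1-\sigma_2)$. The product equals
$$\tfrac12\operatorname{Re}(z_1z_2)+\tfrac12\operatorname{Re}(z_1\bar z_2e^{2\mathrm i\psi}),$$
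and its maximum over $\psi$ is $\frac12(\operatorname{Re}(z_1z_2)+|z_1z_2|)$. Replacing $\psi$ by $\psi+\pi$ changes the signs of both factors. Hence an obstruction exists exactly when $\Theta\ge(1-\sigma_1)(1-\sigma_2)$. So (18) implies (C), and Theorem 2.1 applies.

If $\Theta\ge(1-\sigma_1)(1-\sigma_2)$, take $p_i,z_i\in\mathbb C$ as above and put $\omega_i=\langle z_ip_j,p_i\rangle+\sigma_i|p_i|^2\ge|p_i|^2$. Define $\phi_i(sp_i)=\frac12(\omega_i-|p_i|^2)s^2$ for $s\in\mathbb R$, and $\phi_i=+\infty$ off the line $\mathbb Rp_i$. Then $J_i\zeta=\omega_i^{-1}\langle\zeta,p_i\rangle p_i$. Let
$$N_1(u,w)=(1-z_1)u-\sigma_1w-p_1,\qquad N_2(u,w)=(1-z_2)u-\sigma_2w.$$
These mappings satisfy (A4). A solution must have the form $x_i=s_ip_i$ with $s_i\in\mathbb R$, and (17) reduces to
$$\langle z_1p_2,p_1\rangle(s_1-s_2)=|p_1|^2,\qquad\langle z_2p_1,p_2\rangle(s_2-s_1)=0 .$$
Since $\langle z_2p_1,p_2\rangle\ge(1-\sigma_2)|p_2|^2>0$, these equations are inconsistent. □

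For $c_i>0$, the contraction condition (16) is exactly (18) with $\Theta$ replaced by $\max|z_1z_2|$. The next example measures the difference.

**Example 3.1.** Let $\sigma_i=0$, $\ c_1=\ell_1=\frac12$ and $0<c_2\le\ell_2$. Then $Z_1=\{\frac12\}$. Both $|z|$ and $\operatorname{Re}z$ attain their maxima over $Z_2$ at its corners, so
$$\Theta=\tfrac14\Big(\sqrt{1-2c_2+\ell_2^2}+1-c_2\Big).$$
The two conditions are therefore
$$\text{(16):}\quad\ell_2^2<2c_2+3,\qquad\qquad\text{(18):}\quad\ell_2^2<c_2^2+8c_2+8 .$$
The first forces $c_2<3$. The second holds for every $c_2>\frac12$ with $\ell_2=c_2+3$.

For such constants, Theorem 3.1 covers all convex functionals and all nonlinear set-valued data satisfying (A4). The class contains the instance $\phi_i=0$, $\ N_1=\frac12I$, $\ N_2=c_2I$, for which $S_2S_1=\frac{1-c_2}2I$. When $c_2>3$, this mapping is expansive in every norm, and its Lipschitz constant tends to infinity with $c_2$. The scheme of [1] with $T=I$ and $\alpha_n=\beta_n=1$ then diverges from every nonzero starting point.

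By Lemma 1.2, condition (C) persists for all nearby admissible lists, while for $c_2>3$ condition (16) still fails for them. The improvement thus extends to nonlinear $H_i$, nonstandard $\eta_i$ and positive $\mu_i,\sigma_i$.

## 4. Concluding Remarks

For systems satisfying (A1)–(A4), we replaced the contraction-type condition of [1] by the linear matrix inequality (4). It yields the existence of a solution and a strongly convergent Mann-type algorithm with an explicit error bound. No larger set of constants guarantees solvability in a way that is stable under small relaxations. For the systems of Section 3, the criterion is explicit and exact without any relaxation. We have not determined whether the relaxation in Theorem 2.2 can always be omitted, and we do not claim that the rate in (8) is optimal.
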